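\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Choosing the Penalty Parameter\\[4pt] in $\ell_0$-Norm Clustering Is $\Sigma_2^p$-Hard}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Least squares clustering with a weighted $\ell_0$-norm penalty is studied as its parameters vary, with the Gaussian weights of Cristofari's data filter. All results concern global solutions in the worst case. Deciding whether some penalty parameter yields exactly $k$ clusters is shown to be $\Sigma_2^p$-hard for $m$ points in the plane, even if an error factor $m^{c}$ in the number of clusters is tolerated, for a constant $c>0$. For rational weights given in the input, the question is $\Sigma_2^p$-complete. Optimizing the filter's selection criterion over an interval of penalty parameters is also $\Sigma_2^p$-hard, when single linkage is used and the smoothing parameter is part of the input. In unrestricted dimension, the largest possible number of partitions that are uniquely optimal for some penalty parameter is $2^{\Theta(m)}$. At a fixed penalty parameter, the solutions of the smooth approximating problem can pass through $\Omega(2^m/\sqrt m)$ partitions as the smoothing parameter grows.
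\end{abstract}

\section{Motivation}

Given distinct samples $X=\{x_1,\dots,x_m\}\subset\R^n$, Cristofari~\cite{cri} considers the clustering model
\begin{equation}\label{zero}
\min_{z\in\R^{mn}}\ \phi(z;\lambda)=\sum_{i}\norm{x_i-z_i}^2+\lambda\sum_{i<j:\ z_i\ne z_j}w_{ij}
\end{equation}
and its smooth approximation
\begin{equation}\label{smooth}
\min_{z\in\R^{mn}}\ g(z;\lambda,\alpha)=\sum_{i}\norm{x_i-z_i}^2+\lambda\sum_{i<j}w_{ij}\Bigl(1-e^{-\alpha\norm{z_i-z_j}^2}\Bigr).
\end{equation}
The experiments in~\cite{cri} use the \emph{Gaussian weights}
\[
w_{ij}=e^{-\gamma\norm{x_i-x_j}^2},\qquad \gamma=0.1,
\]
and the main theorem states that limit points of global solutions of~\eqref{smooth}, as $\alpha\to\infty$, solve~\eqref{zero}.

It is observed informally in~\cite{cri} that a value of $\lambda$ giving a prescribed number $k$ of clusters can be difficult to find, or can fail to exist. The model is therefore used as a filter. For each $\lambda$ on a grid, a clustering algorithm divides the solution of~\eqref{smooth} into $k$ groups, and a criterion $c(P)$ selects one of the resulting partitions $P$. Efficient global solvers are proposed as a direction for further work.

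Here, we ask how much a perfect global solver would achieve. Could one then find a $\lambda$ that gives $k$ clusters, or replace the grid by an exact search for the best filter? We prove the following lower bounds, all with Gaussian weights.
\begin{itemize}
\item In dimension $m-1$, there can be $\Omega(2^m/\sqrt m)$ partitions, all with the same number of clusters, each uniquely optimal for some $\lambda$. The same partitions arise from~\eqref{smooth} by fixing $\lambda$ and varying $\alpha$ (Theorem~\ref{th:path}). No instance has more than $m8^m$ uniquely optimal partitions (Proposition~\ref{prop:upper}).
\item In the plane, the number of clusters along increasing values of $\lambda$ can reproduce the truth table of any Boolean circuit, with polynomially many samples. Deciding whether some $\lambda$ gives $k$ clusters is $\Sigma_2^p$-hard, even approximately (Theorem~\ref{th:count} and Corollary~\ref{cor}).
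\item In the plane, optimizing $c(P)$ over an interval of values of $\lambda$ is $\Sigma_2^p$-hard, for single linkage and $\alpha$ given in the input (Theorem~\ref{th:filter}).
\end{itemize}
For rational data and weights, solving~\eqref{zero} at one rational $\lambda$ takes polynomial time with an NP oracle. Hence, unless the polynomial hierarchy collapses, no polynomial-time procedure can decide whether $k$ clusters are attainable, even if it may call an exact solver at adaptively chosen values of $\lambda$.

Closely related models have short solution paths. With unit weights, the penalty sum in~\eqref{zero} is an integer, so the optimal value has at most $\binom m2+1$ linear pieces. Gan et al.~\cite{gan} use this argument to obtain a tight linear bound for a parametric clustering objective on unweighted graphs. For the convex $\ell_1$ penalty on the line, Chiquet et al.~\cite{chi} show that clusters never split when the weights decrease with distance.

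Exponentially long paths are known in parametric integer programming~\cite{car} and for the Lasso~\cite{mai}. The closest hardness results we know are those of Sharma~\cite{sha}: tuning the Lasso penalty for validation error is NP-complete, and tuning the exponent of power-mean linkage is NP-hard. Sugishita and Carvalho~\cite{sug} prove NP-completeness of bilevel linear programming with one upper-level variable. Like these works, we encode a bit string in one real parameter, and like~\cite{sha} we use guards to exclude unintended parameter values. We know of no earlier superpolynomial path bound or tuning lower bound for~\eqref{zero}. The difficulty specific to this model is that the positions of the samples determine both the least squares term and the weights. Proposition~\ref{prop:real} shows how to prescribe the two independently in the plane.

Section~\ref{sec:model} contains the properties of the model that we need. Section~\ref{sec:path} counts the filters, Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:end} discusses their scope. Throughout, $\norm{\cdot}$ is the Euclidean norm, $(b)_h$ is a component of the vector $b$, and $\abs P$ is the number of clusters of a partition $P$.

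\section{The Model}\label{sec:model}

\subsection{The $\ell_0$-Regularized Problem and Its Partitions}

For a partition $P$ of $X$, let $z_i^P$ be the mean of the cluster containing $x_i$. Let $S(P)=\sum_i\norm{x_i-z_i^P}^2$, let $W(P)$ be the total weight of the pairs separated by $P$, and set
\[
F_\lambda(P)=S(P)+\lambda W(P),\qquad F^*_\lambda=\min_PF_\lambda(P).
\]
We have $\phi(z^P;\lambda)\le F_\lambda(P)$. If $P$ groups the equal centroids of $z$, then $\phi(z;\lambda)=F_\lambda(P)+\norm{z-z^P}^2$. So $F_\lambda^*$ is the optimal value of~\eqref{zero}. If $\lambda$ and all weights are positive, the clusters of an optimal partition have distinct means, since otherwise two could be merged with profit. In that case, the solutions of~\eqref{zero} are the vectors $z^P$ with $P$ optimal, and $z^P$ has $\abs P$ distinct centroids.

We recall that splitting a cluster into sets $A,A'$ with means $\bar x_A,\bar x_{A'}$ lowers $S$ by
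\begin{equation}\label{ward}
\frac{\abs A\abs{A'}}{\abs A+\abs{A'}}\norm{\bar x_A-\bar x_{A'}}^2\ \ge\ \tfrac12\norm{\bar x_A-\bar x_{A'}}^2 .
\end{equation}

\subsection{The Smooth Problem}

The centroids in a solution of~\eqref{smooth} need not coincide, so we read off a partition as follows.

\begin{definition}
A vector $z$ \emph{displays} $P$ if every distance $\norm{z_i-z_j}$ within a cluster of $P$ is smaller than every such distance between different clusters.
\end{definition}

This is an open condition on $z$. It implies that single linkage, applied to $z_1,\dots,z_m$ with $k=\abs P$, returns $P$. We use Proposition~1 of~\cite{cri}: for $\lambda\ge0$, $\alpha>0$ and nonnegative weights, the centroids of every local solution of~\eqref{smooth} lie in the convex hull of $X$.

\begin{lemma}\label{lem:round}
Let the weights be nonnegative, let $z$ be a global solution of~\eqref{smooth}, and set
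\[
\vartheta=2m^2\operatorname{diam}(X)\,\alpha^{-1/4}+\lambda e^{-\sqrt\alpha}\sum_{i<j}w_{ij}.
\]
Then some partition $P$ satisfies $F_\lambda(P)\le F_\lambda^*+\vartheta$ and $\max_i\norm{z_i-z_i^P}\le m\alpha^{-1/4}+\sqrt\vartheta$.
\end{lemma}

\begin{proof}
Join $i$ and $j$ when $\norm{z_i-z_j}\le\alpha^{-1/4}$, and let $P$ consist of the connected components. Obtain $\tilde z$ by replacing all centroids of each component by one of them, so that $\norm{\tilde z_i-z_i}\le m\alpha^{-1/4}$. All these points lie in the convex hull of $X$, so the replacement raises the least squares term by at most the first summand of $\vartheta$. Each pair separated by $P$ contributes at least $\lambda w_{ij}(1-e^{-\sqrt\alpha})$ to $g$. Since $g\le\phi$, we get
\[
F_\lambda(P)+\norm{\tilde z-z^P}^2\le g(z;\lambda,\alpha)+\vartheta\le F_\lambda^*+\vartheta .
\]
Both claims follow.
\end{proof}

\subsection{Properties of the Gaussian Weights in the Plane}

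A \emph{graph instance} is a simple planar graph $G=(V,E)$ with positive integer masses $\mu_v$, rational edge weights $\omega_e\ge1$, and points $y_v\in\R^2$ with $\norm{y_v}\le2$. The points need not be distinct or related to a drawing of $G$. We assume that they can be computed to any number of digits in polynomial time. For a partition $\Pi$ of $V$, we define $F_\tau(\Pi)=S(\Pi)+\tau W(\Pi)$ as before, counting $y_v$ with multiplicity $\mu_v$ and using the weights $\omega_e$.

\begin{definition}
A partition $\Pi$ of $V$ is \emph{$(\tau,\delta)$-admissible} if $F_\tau(\Pi)\le\min F_\tau+\delta(1+\tau)$ and, in case $\tau\le3$, each part induces a connected subgraph of $G$.
\end{definition}

The next proposition simulates a graph instance for all penalty parameters at once. Each vertex becomes a V-shaped chain of samples. The gaps between chains determine the edge weights, while extra samples on the two arms place the mean of a chain where it is needed.

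\begin{proposition}\label{prop:real}
Given a graph instance with masses written in unary and a rational $\delta\in(0,1)$, one can compute in polynomial time polynomially bounded integers $q,L\ge2$, a rational $\eta>0$, and a set $X\subset\Q^2$ of $m$ points, divided into \emph{bodies} $B_v$ with $\abs{B_v}=q\mu_v$. With Gaussian weights and $\kappa=qL^2e^{\gamma L^2}$, they satisfy the following.
\begin{enumerate}[(i)]
\item All weights are at most $1/(4m^2)$. Two non-empty subsets of $X$ that meet no common body have means at distance at least $\eta$.
\item Let $\tau>0$, $\lambda=\kappa\tau$ and $F_\lambda(P)\le F_\lambda^*+\eta^2/8$. Then either $\tau<1/2$ and $\abs P\ge\abs V$, or $P$ is obtained from a $(\tau,\delta)$-admissible partition by replacing each $v$ by $B_v$.
\end{enumerate}
Statement (ii) remains true when the weights are rounded to a suitable polynomial number of significant digits.
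\end{proposition}

\begin{proof}
We construct a set $X^0$ in four steps and take $X=LX^0$. Let $\delta_1=\delta/(200\sum_v\mu_v)$. Moving each $y_v$ by at most $2\delta_1$ changes every $S(\Pi)$ by at most $\delta/4$. Let $\tilde y_v$ be a rational point within $\delta_1$ of $y_v$.

\emph{Step 1: the drawing.} We use the two-page embedding of planar graphs from~\cite{kau}. In polynomial time one can subdivide each edge of $G$ at most once, number the resulting vertices $1,\dots,R$, and divide the resulting edges into an upper and a lower class, so that no class contains edges $\{i,j\},\{i',j'\}$ with $i<i'<j<j'$.

Let $H=6R+10$. Let $d_i^+$ and $d_i^-$ be the largest values of $\abs{i-j}$ over the upper and the lower edges $\{i,j\}$, respectively, or $0$ if there is no such edge. Draw vertex $i$ as the strand
\[
\bigl\{\bigl(6i-H+\min\{\abs s,2H\},\ s\bigr):\ -2H-6d_i^-\le s\le 2H+6d_i^+\bigr\}.
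\]
Different strands are at distance at least $6/\sqrt2$. Draw an upper or lower edge $\{i,j\}$ as the horizontal segment joining its two strands at height $2H+6\abs{i-j}$ or its negative, respectively. A vertex between $i$ and $j$ has only shorter edges of the same class, so its strand stops at least $6$ away from this segment. Two segments at the same height share at most an endpoint.

For each edge of $G$, choose one of its one or two segments and delete the open middle part of length $1$. The ends of this gap form the \emph{contact pair} of the edge. What remains has one connected piece for each $v\in V$. Let $Z_v$ consist of the points of that piece with both coordinates in $\frac14\mathbb Z$. Each $Z_v$ is connected by steps of length at most $\sqrt2/4$. Apart from contact pairs, points of different sets $Z_v$ are at distance at least $5/4$.

\emph{Step 2: the means.} Set
\[
N_v=q\mu_v-\abs{Z_v},\qquad b_v=\frac1{N_v}\Bigl(q\mu_v\tilde y_v-\sum_{x\in Z_v}x\Bigr).
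\]
A polynomially large $q$ gives $N_v\ge\abs{Z_v}$ and $\norm{b_v}\le3$ for all $v$. We add $N_v$ \emph{ballast} points to $Z_v$, in two groups containing fractions $\pi_+,\pi_-\in[\frac13,\frac23]$ of them. If $v$ has number $i$, let
\[
s_\pm=\frac{H-6i-\frac1{10}+(b_v)_1\pm(b_v)_2}{2\pi_\pm}\in\Bigl[3,\frac{3H}2\Bigr].
\]
Space each group evenly on a horizontal segment of length $1/50$ centered at $(6i-H+s_\pm+\frac1{10},\,\pm s_\pm)$, just beside strand $i$. The ballast has mean $b_v$, so the resulting body has $q\mu_v$ points and mean $\tilde y_v$.

\emph{Step 3: separating the means.} Let $Q$ be a common denominator of all second coordinates, and let $\zeta=\delta_1/(4Qm^2)$. Index the bodies by $v=1,\dots,\abs V$ and translate body $v$ upwards by $\zeta^v$. If $A,A'$ meet no common body, the second coordinates of their means differ by
\[
\frac1{\abs A\abs{A'}}\Bigl(\frac{c_0}Q+\sum_vc_v\zeta^v\Bigr),\qquad c_v=\abs{A'}\abs{A\cap B_v}-\abs A\abs{A'\cap B_v},
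\]
where $c_0$ is an integer. The integers $c_v$, $v\ge1$, are not all zero, and $\abs{c_v}\le m^2$. In absolute value, the first nonzero term in the parentheses is thus at least twice the sum of the later ones. So the means are at distance at least $\eta=\zeta^{\abs V}/(2m^2)$. Step~4 leaves second coordinates unchanged, so $\eta$ does not depend on $L$.

\emph{Step 4: the weights.} Let $\Gamma=\gamma L^2$. A pair at distance $d$ in $X^0$ has normalized weight $w'=e^\Gamma w=e^{\Gamma(1-d^2)}$. For each edge $e$, move one point of its contact pair horizontally, by a rational amount, so that $\abs{w'-\omega_e}\le\delta/(16\abs E)$. This requires $d^2$ close to $1-(\ln\omega_e)/\Gamma$, so for large $L$ the displacement is at most $1/200$. Restore the mean of each body by translating its ballast horizontally, again by at most $1/200$. This defines $X^0$.

All distances in $X^0$ are at least $1/(50m)$. Each body is connected by pairs at distance at most $1/2$, which we call \emph{links}. Non-contact pairs in different bodies are at distance at least $1.23$. Hence
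\begin{equation}\label{est}
\begin{aligned}
&w'\ge e^{\Gamma/2} &&\text{for links},\\
&\abs{w'-\omega_e}\le\delta/(8\abs E) &&\text{for the contact pair of } e,\\
&w'\le e^{-\Gamma/2} &&\text{for other pairs in different bodies}.
\end{aligned}
\end{equation}
These estimates leave room for rounding, and the proof of (ii) uses nothing else about the weights.

Let $S'$ be the least squares cost in $X^0$ divided by $q$, and let $W'$ be the cut weight for $w'$. Then $F_{\kappa\tau}=qL^2(S'+\tau W')$. Set $\beta=\eta^2/(8q)\le\delta/8$, $\Omega=1+\sum_e\omega_e$ and $\tau_{\min}=\beta/\Omega<1/2$. We further require
\[
3m^2e^{-\Gamma/2}\le\beta,\qquad \tau_{\min}e^{\Gamma/2}>S'(\{X^0\})+\beta,\qquad \Gamma\ge(50m)^2\ln(4m^2).
\]
Since $\log(1/\eta)$ and the diameter of $X^0$ are polynomially bounded independently of $L$, a polynomially large $L$ suffices. The last inequality and Step~3 prove (i).

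Let $P$ be as in (ii), so that it minimizes $S'+\tau W'$ up to $\beta$. By~\eqref{ward}, splitting a cluster into two sets that meet no common body lowers $S'$ by at least $4\beta$.
\begin{itemize}
\item If $\tau<\tau_{\min}$, such a split raises $\tau W'$ by at most $\tau\Omega<\beta$. So no cluster meets two bodies, and $\abs P\ge\abs V$.
\item If $\tau\ge\tau_{\min}$, the cost of cutting a link exceeds the value of the one-cluster partition by more than $\beta$. So $P$ comes from a partition $\Pi$ of $V$. On all such partitions, $S'$ equals $S(\Pi)$ plus a constant and $W'$ equals $W(\Pi)$, each up to $\delta/4$. Therefore $F_\tau(\Pi)\le\min F_\tau+\delta(1+\tau)$. If $\tau\le3$ and a part were disconnected, splitting off a component would gain at least $4\beta$ and cost at most $3m^2e^{-\Gamma/2}\le\beta$. Thus $\Pi$ is admissible.\qedhere
\end{itemize}
\end{proof}

\section{The Number of Filters}\label{sec:path}

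There are $2^{\Theta(m\log m)}$ partitions of $X$. We first show that far fewer can be uniquely optimal. The proof adapts Gusfield's halving argument for parametric shortest paths (see~\cite{gaj}, and~\cite{hru} for related bounds).

\begin{proposition}\label{prop:upper}
For any $m$ samples and nonnegative weights, at most $m8^m$ partitions are the unique minimizer of $F_\lambda$ for some $\lambda$.
\end{proposition}

\begin{proof}
Each such partition gives its own linear piece of $\lambda\mapsto F^*_\lambda$. Moreover, $F_\lambda(P)=\sum_{C\in P}\ell_C(\lambda)$ with $\ell_C$ affine. Let $\Lambda(m)$ be the largest number of pieces of $\min_P\sum_{C\in P}\ell_C$ over all families of affine functions indexed by the subsets of an $m$-set. We have $\Lambda(0)=\Lambda(1)=1$.

List the clusters of a partition in any order, and let $C$ be the first at which the cumulative size exceeds $m/2$. The unions $A$ and $A'$ of the earlier and the later clusters have at most $m/2$ elements each. For fixed $(A,C,A')$, the best value is a minimum of at most $\Lambda(\abs A)+\Lambda(\abs{A'})$ affine functions. By induction, for $m\ge2$,
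\[
\Lambda(m)\le2\sum_{a\le m/2}\binom ma2^{m-a}\Lambda(a)\le m\sum_{a\le m/2}\binom ma2^{m+2a}\le m8^m.\qedhere
\]
\end{proof}

The lower bound uses the familiar device of placing binary numbers on a parabola (see, e.g.,~\cite{hru}).

\begin{theorem}\label{th:path}
Let $m\ge5$ and $h=\lfloor(m-1)/2\rfloor$. There are $m$ points in $\R^{m-1}$, a number $\lambda_0>0$, and $\binom{m-1}h$ distinct partitions with $m-h$ clusters each, such that, with Gaussian weights, each of these partitions $P$ satisfies the following.
\begin{enumerate}[(i)]
\item For some $\lambda>0$, $P$ is the unique optimal partition. For this $\lambda$ and all large $\alpha$, every global solution of~\eqref{smooth} displays $P$.
\item For $\lambda=\lambda_0$ and some $\alpha>0$, every global solution of~\eqref{smooth} displays $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first treat an auxiliary instance with penalty parameter $\tau$ and non-Gaussian weights. Asymptotic notation refers to $\eps\to0^+$ with $m$ fixed. For $i=1,\dots,m-1$, let
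\[
\tau_0=1-\frac1{(h+1)^2},\qquad a_i=2^{-i},\qquad b_i=\eps^3a_i^2+\tau_0\eps a_i .
\]
Take $y_0=0$ and unit vectors $y_1,\dots,y_{m-1}\in\R^{m-1}$ with
\[
y_i^Ty_j=-(h+1)\Bigl(\eps^3a_ia_j+\frac{b_i+b_j}{2(h-1)}\Bigr),\qquad i\ne j.
\]
They exist because this Gram matrix is close to the identity. The pair $\{0,i\}$ has weight $\omega_i=1+\eps a_i$, and all other weights are zero.

For $J\subset\{1,\dots,m-1\}$ with $\abs J=h$, let $P_J$ consist of $J\cup\{0\}$ and singletons. The numbers $a(J)=\sum_{i\in J}a_i$ are distinct, and
\begin{equation}\label{star}
S(P_J)=h-\frac{\norm{\sum_{i\in J}y_i}^2}{h+1}=\frac{h^2}{h+1}+\tau_0\eps a(J)+\eps^3a(J)^2,\qquad W(P_J)=\text{const}-\eps a(J).
\end{equation}

\emph{Varying $\tau$.} At $\eps=0$ and $\tau=\tau_0$, a partition that joins $j$ points to $y_0$ costs at least $j^2/(j+1)+\tau_0(m-1-j)$, with equality exactly when the other points are singletons. This strictly convex function of $j$ has zero derivative at $h$. Hence, for $(\eps,\tau)$ near $(0,\tau_0)$, the partitions $P_J$ beat all others by a fixed margin. At $\tau_J=\tau_0+2\eps^2a(J)$, relation~\eqref{star} gives
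\[
F_{\tau_J}(P_I)-F_{\tau_J}(P_J)=\eps^3\bigl(a(I)-a(J)\bigr)^2 .
\]
So $P_J$ is uniquely optimal at $\tau_J$.

\emph{Varying $\alpha$.} Fix $\tau=\tau_0$. For an $h$-set $I$, let $\bar y$ be the mean of the cluster $I\cup\{0\}$, and set
\[
p_i=y_i-\bar y,\qquad \beta_i=\tau_0\omega_i,\qquad R(I)=\sum_{i\in I}\norm{p_i}^2/\beta_i .
\]
For $i\in I$ we have $\norm{p_i}^2=\varrho+O(\eps)$, where $\varrho=(h^2+h-1)/(h+1)^2<\tau_0$. From $S(P_I)=h-(h+1)\norm{\bar y}^2$ we get $\sum_{i\in I}\norm{p_i}^2=((h+2)S(P_I)-h)/(h+1)$. Together with~\eqref{star}, this gives
\begin{equation}\label{R}
R(I)=\frac{h\varrho}{\tau_0}+\theta\eps a(I)+O(\eps^2),\qquad \theta=\frac{h+2}{h+1}-\frac\varrho{\tau_0}>0 .
\end{equation}

Let $\alpha=\alpha_J=\theta/(2\eps^2a(J))$, and let $z$ be a global solution of the smooth problem. By Lemma~\ref{lem:round}, $z=z^{P_I}+o(1)$ for some $h$-set $I$. The means of $P_I$ stay bounded away from each other, so $z$ displays $P_I$. We show that $I=J$.

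Since $\sum_{i\in I\cup\{0\}}p_i=0$, the least squares term at $z$ is at least $S(P_I)-2\sum_{i\in I}p_i^T(z_i-z_0)$. Write $r_i=\norm{z_i-z_0}$. Then $r_i=o(1)$ for $i\in I$, and $r_i\ge1/2$ for the other $i\ge1$. Thus
\[
g(z;\tau_0,\alpha)\ge F_{\tau_0}(P_I)-O(e^{-\alpha/4})+\sum_{i\in I}\Bigl[\beta_i\bigl(1-e^{-\alpha r_i^2}\bigr)-2\norm{p_i}r_i\Bigr].
\]
If a bracket is negative, then $\alpha r_i^2=o(1)$, hence $\beta_i\alpha r_i^2/2\le2\norm{p_i}r_i$ and $r_i=O(1/\alpha)$. The bracket then equals $\beta_i\alpha r_i^2-2\norm{p_i}r_i+O(\alpha^{-2})$. In all cases it is at least $-\norm{p_i}^2/(\alpha\beta_i)-O(\alpha^{-2})$, so
\[
g(z;\tau_0,\alpha)\ge F_{\tau_0}(P_I)-R(I)/\alpha-O(\eps^4).
\]
On the other hand, start from $z^{P_J}$ and add $p_i/(\alpha\beta_i)$ to centroid $i$ for each $i\in J$, with $p_i$ now defined by $J$. Using $1-e^{-t}\le t$, this point has value at most $F_{\tau_0}(P_J)-R(J)/\alpha+O(\eps^4)$. By~\eqref{star} and~\eqref{R}, the two bounds give $\eps^3(a(I)-a(J))^2\le O(\eps^4)$. So $I=J$ for small $\eps$.

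\emph{Gaussian weights.} Fix such an $\eps$, and take
\[
x_0=0,\qquad x_i=L\Bigl(1-\frac{\ln\omega_i}{\gamma L^2}\Bigr)^{1/2}y_i .
\]
Use the penalty parameter $L^2e^{\gamma L^2}\tau$ and the smoothing parameter $\alpha/L^2$. Dividing all points by $L$ and the objectives by $L^2$ gives problems with parameters $\tau,\alpha$, data $x_i/L$ and weights $e^{\gamma L^2}w_{ij}$. As $L\to\infty$, the data tend to $y_i$. The weight of $\{0,i\}$ equals $\omega_i$, and the other weights tend to zero because $\norm{y_i-y_j}>1$.

Unique optimality of $P_J$ at $\tau_J$ therefore persists for large $L$. The rescaled smooth solutions are bounded, and their limit points solve the auxiliary smooth problem, so they also display $P_J$ at $(\tau_0,\alpha_J)$ for large $L$. One $L$ serves the finitely many sets $J$. The second sentence of (i) follows from Lemma~\ref{lem:round}.
\end{proof}

In particular, with single linkage and large $\alpha$, a grid needs $\Omega(2^m/\sqrt m)$ values of $\lambda$ to produce all candidate partitions of the filter on this data set.

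\section{The Choice of the Penalty Parameter}\label{sec:hard}

Let $\Phi(u,u')$ be a Boolean circuit with $u\in\{0,1\}^N$, $N\ge1$, and set
\[
\Psi(u)=\min_{u'}\Phi(u,u'),\qquad U(u)=\sum_{i=1}^N2^{-i}u_i .
\]
Deciding whether $\Psi(u)=1$ for some $u$ is $\Sigma_2^p$-complete~\cite{sto}. We build an instance in which the penalty parameter selects $u$, and the minimization over partitions selects a $u'$ that minimizes $\Phi(u,u')$.

\subsection{Set-Up of the Reduction}

The first lemma is a version of the standard reduction to planar one-in-three satisfiability (cf.~\cite{dye}), with the classical crossover circuit (cf.~\cite{mcc}). We give the proof because the intermediate values of the circuit are needed.

\begin{lemma}\label{lem:eq}
From $\Phi$ one can compute in polynomial time a system of equations $\xi_t+\xi_{t'}+\xi_{t''}=1$, each in three distinct binary variables, with planar incidence graph and no unused variable. Its solutions correspond bijectively to the inputs $(u,u')$. It has variables that equal $u_i$, $u_iu_j$ $(i<j)$, $\Phi$ and $1-\Phi$ in every solution.
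\end{lemma}

\begin{proof}
Add gates for the listed functions, make every input feed a gate, and express all gates by binary NOR gates. Draw the circuit with wires running upwards. The equivalence $a\equiv b$ has the planar circuit $\mathrm{NOR}(\mathrm{NOR}(a,d),\mathrm{NOR}(d,b))$, where $d=\mathrm{NOR}(a,b)$. Replace each crossing of wires $a,b$ by the planar circuit that computes $e=(a\equiv b)$ and then $(a\equiv e)=b$ and $(e\equiv b)=a$.

Now replace each gate $d=\mathrm{NOR}(a,b)$ by
\[
a+d+p=1,\qquad b+d+p'=1,\qquad p+p'+p''=1,
\]
with new variables $p,p',p''$. For each $(a,b)$, these equations have exactly one solution, and it has $d=\mathrm{NOR}(a,b)$. Their incidence graph is a six-cycle with pendant vertices $a,b,p''$, so it can be drawn in place of the gate without crossings.
\end{proof}

Let $t_+$ and $t_-$ index the variables equal to $\Phi$ and $1-\Phi$. Expanding $U^2$, we find rationals $a_t,b_t\ge0$ with $\sum a_t\le2$ and $\sum b_t\le1$ such that every solution satisfies
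\[
\sum_tb_t\xi_t=U(u),\qquad \sum_ta_t\xi_t=U(u)^2+\tfrac12\,4^{-N}\Phi(u,u').
\]

Given positive integers $K,K'$, we define a graph instance. It has one \emph{hub} for each variable and a further hub $t_0$, with $a_{t_0}=b_{t_0}=0$. Let $T$ be the number of hubs. The other vertices are \emph{satellites}, all with $y_v=0$:
\begin{itemize}
\item one \emph{equation vertex} of mass $1$ per equation, joined to its three hubs by edges of weight $4$;
\item $K$ \emph{light leaves} of mass $1$, joined to $t_-$ by edges of weight $1$;
\item one \emph{heavy leaf} of mass $K$, joined to $t_+$ by an edge of weight $K$;
\item $K'$ \emph{guards} of mass $1$, joined to $t_0$ by edges of weight $1$.
\end{itemize}
This graph is planar. Let $D$ be the total mass of the satellites, let $D_t$ be the total mass of the neighbors of hub $t$, and set
\[
M=100D^2T^2,\qquad \eps=\frac1{30KM},\qquad \delta=\frac{\eps^24^{-N}}{10},\qquad \sigma_t=\eps(1+\eps)b_t+\eps^2a_t .
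\]
Note that $\sum_t\sigma_t\le2\eps$. For each $t\ne t_0$, add $\eps b_t$ to the weight of one edge from $t$ to an equation vertex. Hub $t$ has mass $M_t=M$, except that $M_{t_-}=M+D^2$. The directions of the points $y_t$ are the vertices of a regular $T$-gon centered at the origin, and
\[
\norm{y_t}^2=(1+\sigma_t/D_t)(1+D_t/M_t)\in[1,2].
\]
Thus different hubs are at distance at least $1/T$.

A part consisting of hub $t$ and satellites of total mass $j\le D_t$ has least squares cost
\begin{equation}\label{f}
f_t(j)=\norm{y_t}^2\frac{M_tj}{M_t+j}=\Bigl(1+\frac{\sigma_t}{D_t}\Bigr)\bigl(j+\psi_t(j)\bigr),\qquad \psi_t(j)=\frac{j(D_t-j)}{M_t+j}.
\end{equation}
Here $j+\psi_t(j)\le D_t$. The term $\psi_t(j)$ vanishes for $j\in\{0,D_t\}$ and is at least $1/(2M)$ at the integers in between. It encourages a hub to take all of its neighbors or none.

For the solution $\xi$ corresponding to $(u,u')$, define a partition $\Pi(u,u')$ as follows. The hubs lie in different parts. Hub $t_0$ and the hubs with $\xi_t=1$ take all their neighbors, and all remaining vertices are singletons. Either the light leaves or the heavy leaf stay alone, so
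\begin{equation}\label{count}
\abs{\Pi(u,u')}=\begin{cases}T+K,&\text{if }\Phi(u,u')=1,\\ T+1,&\text{if }\Phi(u,u')=0.\end{cases}
\end{equation}
In both cases the lone satellites have total mass $K$ and total edge weight $K$. Hence $S=D-K+\sum_t\sigma_t\xi_t$ and $W=\text{const}-\eps U(u)$. Up to a term that is independent of $(u,u')$,
\begin{equation}\label{parab}
F_\tau\bigl(\Pi(u,u')\bigr)=\eps^2\Bigl[\Bigl(U(u)-\frac{\tau-1-\eps}{2\eps}\Bigr)^2+\tfrac12\,4^{-N}\Phi(u,u')\Bigr].
\end{equation}

\subsection{Solving the Graph Instance}

Let $\tau_u=1+\eps+2\eps U(u)$, which lies in $[1+\eps,1+3\eps)$.

\begin{lemma}\label{lem:graph}
Let $\tau>0$ and let $\Pi$ be $(\tau,\delta)$-admissible. Then at least one of the following holds:
\begin{enumerate}[(a)]
\item $\abs\Pi\le T+1$;
\item $\abs\Pi>K'$;
\item $\Pi=\Pi(u,u')$ for an input with $\Phi(u,u')=\Psi(u)$.
\end{enumerate}
If $\tau\in[1+\eps/2,1+4\eps]$, then (c) holds. If $\tau=\tau_{\bar u}$, it holds with $u=\bar u$.
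\end{lemma}

\begin{proof}
Every mean has squared norm at most $2$. So adding satellites of total mass $j$ to a part raises its least squares cost by at most $2j$.

Let $\tau>3$, and suppose that a part contains no hub. Move each of its satellites to the part of an adjacent hub. Each edge weighs at least the mass of its satellite, so $F_\tau$ falls by at least $\tau-2>\delta(1+\tau)$, a contradiction. Hence (a) holds.

Now let $\tau\le3$, so that $\Pi$ is optimal up to $4\delta$. The partition into singletons costs at most $3(12D+1)$, while a part with two hubs costs at least $M/(2T^2)=50D^2$. So no part has two hubs. By connectedness, each part is a single satellite, or a hub $t$ with neighbors of total mass $j_t$.

The component of $t_0$ contributes $\psi_{t_0}(j_{t_0})+(1-\tau)j_{t_0}+\tau K'$, independently of the rest. For $0<j_{t_0}<K'$, this exceeds the value at one endpoint by at least $1/(2M)>4\delta$. Thus $j_{t_0}\in\{0,K'\}$. If $j_{t_0}=0$, then (b) holds, and comparison with the other endpoint gives $\tau\le1+4\delta<1+\eps/2$. So we may assume $j_{t_0}=K'$, which in the same way gives $\tau\ge1-4\delta$.

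Every equation vertex is then attached to a hub, because attaching it costs at most $2$ and saves at least $4\tau$. Let $\ell\in[0,2K]$ be the total mass of the attached light and heavy leaves. By~\eqref{f},
\[
F_\tau(\Pi)=C(\tau)+\sum_t\psi_t(j_t)-(\tau-1)\ell+r,\qquad 0\le r\le5\eps,
\]
where $C(\tau)$ does not depend on $\Pi$, and $r$ collects the terms containing $\sigma_t$ or $\eps b_t$. The same formula holds for any $\Pi(u,u')$, with $\ell=K$ and all $\psi_t(j_t)=0$. Therefore
\begin{equation}\label{gap}
\sum_t\psi_t(j_t)\le(\tau-1)(\ell-K)+6\eps .
\end{equation}

Suppose that $\tau\in[1+\eps/2,1+4\eps]$, or that no light leaf is attached, so that $\ell\le K$. In both cases the right-hand side of~\eqref{gap} is at most $10\eps K<1/(2M)$. Hence $j_t\in\{0,D_t\}$ for all $t$. Each equation vertex is attached to exactly one hub, so $\xi_t=j_t/D_t$ solves the system, and $\Pi=\Pi(u,u')$ for some input. Since $4\delta<\eps^24^{-N}/2$, relation~\eqref{parab} gives $\Phi(u,u')=\Psi(u)$. At $\tau=\tau_{\bar u}$ it also gives $u=\bar u$, because distinct values of $U$ differ by at least $2^{-N}$.

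It remains to consider the case in which some light leaf is attached. If all are attached, (a) holds. Otherwise, we can either attach one more or detach one. The two changes of $F_\tau$ sum to a second difference of $f_t$, with $t=t_-$ and $j=j_t$, namely
\[
-\frac{2\norm{y_t}^2M_t^2}{(M_t+j-1)(M_t+j)(M_t+j+1)}\le-\frac1{4M}.
\]
One of the two moves thus saves at least $1/(8M)>4\delta$, a contradiction.
\end{proof}

\subsection{Results}

We first consider the number of clusters. No restriction is placed on the range of $\lambda$.

\begin{theorem}\label{th:count}
Given a circuit $\Phi$ and an integer $\rho\ge1$ written in unary, one can compute in polynomial time a set $X\subset\Q^2$ and an integer $k$ such that, with Gaussian weights, the following holds.
\begin{enumerate}[(i)]
\item There are $2^N$ positive numbers $\lambda_u$, increasing with $U(u)$, such that every global solution of~\eqref{zero} at $\lambda_u$ has exactly $k$ clusters if $\Psi(u)=1$, and fewer than $k/\rho$ clusters if $\Psi(u)=0$.
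\item If $\Psi(u)=0$ for all $u$, then no global solution, for any $\lambda>0$, has a number of clusters in $[k/\rho,\rho k]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number $T$ depends only on $\Phi$. Take $K=\rho(T+1)$, $k=T+K$ and $K'=\rho k$, so that $T+1<k/\rho$ and $\abs V>\rho k$. Apply Proposition~\ref{prop:real} to the graph instance, and set $\lambda_u=\kappa\tau_u$.

An optimal partition at $\lambda_u$ comes from a $(\tau_u,\delta)$-admissible partition. By Lemma~\ref{lem:graph}, the latter is $\Pi(u,u')$ with $\Phi(u,u')=\Psi(u)$, and~\eqref{count} proves (i).

For arbitrary $\lambda>0$, an optimal partition has at least $\abs V$ clusters or comes from an admissible partition. If $\Psi$ vanishes identically, Lemma~\ref{lem:graph} and~\eqref{count} show that an admissible partition has at most $T+1$ or more than $K'$ parts. This proves (ii).
\end{proof}

For example, take $\Phi=u_N$ and $\rho=N$. As $\lambda$ increases, the number of clusters then rises and falls $2^{m^{\Omega(1)}}$ times, each time by a factor $m^{\Omega(1)}$.

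\begin{corollary}\label{cor}
Consider the question whether some $\lambda>0$ gives a global solution of~\eqref{zero} with exactly $k$ clusters.
\begin{enumerate}[(i)]
\item For $X\subset\Q^2$ with Gaussian weights, it is $\Sigma_2^p$-hard. For some constant $c>0$, it remains so under the promise that, in negative instances, no $\lambda>0$ gives a number of clusters in $[k/m^c,km^c]$.
\item For rational samples and positive rational weights given in the input, it is $\Sigma_2^p$-complete, even in the plane.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{th:count} with $\rho$ equal to the size of $\Phi$, so that $m\le\rho^{O(1)}$. Rounding the weights as allowed by Proposition~\ref{prop:real} gives the hardness in (ii).

For membership, the values $\lambda>0$ at which a given $P$ is optimal form an interval. Its positive finite endpoints solve equations $F_\lambda(P)=F_\lambda(P')$, so if it is non-empty it contains a rational of polynomial size. The question thus asks whether there exist such a $\lambda$ and a partition $P$ with $\abs P=k$ such that $F_\lambda(P)\le F_\lambda(P')$ for all $P'$.
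\end{proof}

We now turn to the filter. For $P=\{C_1,\dots,C_k\}$, the criterion minimized in~\cite{cri} is
\[
c(P)=\frac1{d_b}\sum_{i=1}^k\bar d(C_i),
\]
where $\bar d(C_i)$ is the average distance over the pairs in $C_i$, and $d_b$ is the sum of the distances over the separated pairs. Distances are computed with the Gaussian kernel of parameter $\gamma$, so the distance between $x_i$ and $x_j$ is $2-2w_{ij}$. For given $k$ and $\alpha$, an \emph{output at $\lambda$} is a partition into $k$ clusters obtained by applying single linkage to a global solution of~\eqref{smooth} with Gaussian weights.

\begin{theorem}\label{th:filter}
Given $X\subset\Q^2$, an integer $k$ and positive rationals $\alpha,\lambda',\lambda'',\bar c$ written in binary, it is $\Sigma_2^p$-hard to distinguish the following cases:
\begin{enumerate}[(i)]
\item for some $\lambda\in[\lambda',\lambda'']$, every output $P$ has $c(P)<\bar c$;
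\item for all $\lambda\in[\lambda',\lambda'']$, every output $P$ has $c(P)>\bar c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K=K'=1$ and $k=T+1$, so that every $\Pi(u,u')$ has $k$ parts. Apply Proposition~\ref{prop:real}, and choose rationals with
\[
\lambda'/\kappa\in[1+\eps/2,1+\eps],\qquad \lambda''/\kappa\in[1+3\eps,1+4\eps].
\]
Choose $\alpha$ so that, for all $\lambda\le\lambda''$, Lemma~\ref{lem:round} gives $\vartheta\le\eta^2/8$ and $m\alpha^{-1/4}+\sqrt\vartheta<\eta/4$. Polynomially many bits suffice for these numbers.

Let $z$ be a global solution of~\eqref{smooth} at $\lambda\in[\lambda',\lambda'']$, and let $P$ be given by Lemma~\ref{lem:round}. By Proposition~\ref{prop:real} and Lemma~\ref{lem:graph}, $P$ comes from some $\Pi(u,u')$ with $\Phi(u,u')=\Psi(u)$, and $u=\bar u$ if $\lambda=\kappa\tau_{\bar u}$. The means of $P$ are at least $\eta$ apart, so $z$ displays $P$ and the output is $P$.

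The parts of $\Pi(u,u')$ have masses $M_t+j_t$ and $1$, with $\sum_tj_t=D-1$. Setting $A=\sum_tM_t^2+2M(D-1)+1$, we obtain
\[
q^{-2}\sum_{C\in P}\abs C^2=A+2D^2j_{t_-}+\sum_tj_t^2 .
\]
If $\Psi(u)=1$, then $j_{t_-}=0$ and this is at most $A+D^2$. If $\Psi(u)=0$, it is at least $A+2D^2$. Let
\[
\nu=\bigl\lfloor\bigl(m^2-q^2(A+2D^2)\bigr)/2\bigr\rfloor,
\]
so that $0\le\nu<m^2$. The number $n_b=(m^2-\sum_C\abs C^2)/2$ of separated pairs is at least $\nu+1$ if $\Psi(u)=1$, and at most $\nu$ if $\Psi(u)=0$.

With $\bar w=1/(4m^2)$, all kernel distances lie in $[2(1-\bar w),2]$. Every cluster has at least two points, so
\[
\frac{k(1-\bar w)}{n_b}\le c(P)\le\frac k{(1-\bar w)n_b}.
\]
For $\bar c=k/(\nu+\frac12)$, it follows that $c(P)<\bar c$ if $\Psi(u)=1$ and $c(P)>\bar c$ if $\Psi(u)=0$. Hence (i) holds if $\Psi(u)=1$ for some $u$, and (ii) holds otherwise.
\end{proof}

\begin{remark}
The planar instances have polynomially bounded coordinates, but do not lie in $[-1,1]^2$. Repeating every coordinate $r^2$ times and dividing by $r$ preserves all distances. So the lower bounds also hold for data contained in $[-1,1]^n$, the range used in~\cite{cri}, if $n$ is allowed to grow.
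\end{remark}

\section{Conclusions}\label{sec:end}

The difficulty of choosing $\lambda$ that motivates the $\ell_0$ filter would remain with an exact solver for the clustering model. Deciding whether $k$ clusters are attainable and optimizing the filter's criterion are both $\Sigma_2^p$-hard in the plane, with Gaussian weights. In unrestricted dimension, the worst-case number of uniquely optimal partitions lies between $\Omega(2^m/\sqrt m)$ and $m8^m$; the exact base is left open.

The constructions rely on exponentially small differences between objective values, and Theorem~\ref{th:filter} uses an exponentially large $\alpha$. They do not bound the performance of the local method of~\cite{cri} on typical data, and we do not know whether they survive random perturbation of the samples.

\begin{thebibliography}{99}
\bibitem{car} P.~J. Carstensen. Complexity of some parametric integer and network programming problems. \emph{Mathematical Programming}, 26:64--75, 1983.
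\bibitem{chi} J.~Chiquet, P.~Gutierrez, and G.~Rigaill. Fast tree inference with weighted fusion penalties. arXiv:1407.5915.
\bibitem{cri} A.~Cristofari. Data filtering for cluster analysis by $\ell_0$-norm regularization. arXiv preprint, July 2016.
\bibitem{dye} M.~E. Dyer and A.~M. Frieze. Planar 3DM is NP-complete. \emph{Journal of Algorithms}, 7:174--184, 1986.
\bibitem{gaj} K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. arXiv:1811.05115.
\bibitem{gan} J.~Gan, D.~F. Gleich, N.~Veldt, A.~Wirth, and X.~Zhang. Graph clustering in all parameter regimes. arXiv:1910.06435.
\bibitem{hru} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes. In \emph{Computational Complexity Conference}, 2021.
\bibitem{kau} M.~Kaufmann and R.~Wiese. Embedding vertices at points: few bends suffice for planar graphs. \emph{Journal of Graph Algorithms and Applications}, 6:115--129, 2002.
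\bibitem{mai} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{International Conference on Machine Learning}, 2012.
\bibitem{mcc} W.~F. McColl. Planar crossovers. \emph{IEEE Transactions on Computers}, C-30:223--225, 1981.
\bibitem{sha} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
\bibitem{sto} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:1--22, 1976.
\bibitem{sug} N.~Sugishita and M.~Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.
\end{thebibliography}

\end{document}
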